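# How Much Support Do Semidefinite Cutting Planes Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In semidefinite relaxations of sparse quadratic $\{-1,1\}$ programs, odd-cycle inequalities can become much stronger when edges of weight zero are added to the support graph. We bound the number of edges needed to approach, instance by instance, the bound $z$ given by all triangle inequalities. Fix $\alpha>1$ and $\eta>0$. For min-uncut on a connected graph with $n$ nodes and $m$ edges of unit weight, $O(m^{1+1/\alpha+\eta})$ added edges give a bound of at least $z/\alpha$. So do $n+O((1+z)^{(\alpha+1)/(\alpha-1)+\eta}\ln^2 n)$ added edges. For arbitrary weights, $O(n^{1+\eta})$ edges give a constant factor depending on $\eta$. These results extend to exact subgraph constraints of any fixed order. They also hold for bisection and other convex side constraints, provided these are relaxed by an arbitrarily small fixed amount in the definition of $z$. Every constant factor may require $\Omega(n)$ edges. For unconstrained maximization, $O(n/\varepsilon^2)$ edges give relative error $\varepsilon$, and this is optimal for large $n$. The edges are selected by a cutting plane algorithm. The main tool is a random retraction that makes an almost feasible matrix exactly feasible while increasing each cost term by a controlled factor.

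**MSC 2020:** 90C22; 90C27, 90C20, 90C06

**Keywords:** bisection, cutting planes, max-cut, odd-cycle inequalities, semidefinite programming, sparsification

## 1 Introduction

Helmberg [17] computed semidefinite bounds with odd-cycle inequalities for graphs with up to 20,000 nodes by restricting separation to a sparse support. Can a sparse support give the bound that separation on the complete graph would give?

For linear relaxations it can, because the odd-cycle inequalities of a graph describe the projection of the triangle inequalities onto its edges [4]. Once semidefiniteness is imposed, this argument no longer applies. In [17], a heuristic that periodically adds two edges of weight zero per node changes little for max-cut on toroidal grids, but a great deal for bisection. On the instance *heat02* it raises the lower bound from 9.9 to 144.2, against a known cut of 150. No guarantee accompanies the heuristic. Helly's theorem shows that $\binom n2+1$ triangle inequalities reproduce the full bound, but these may use the entire complete graph.

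Existing theory answers related questions. Expander flows and the primal-dual methods built on them [3, 2] certify the integer optimum up to a factor that grows with $n$. Sparse approximate dual solutions exist when the constraint matrices are positive semidefinite [12], which those of triangle inequalities are not. Small violations of local constraints can be removed at a small *additive* cost [22], but a bisection bound is often a tiny fraction of the total weight. Repairing violations at a *multiplicative* cost is delicate. Lee and Moharrami [19] showed that squared Euclidean distances can satisfy the triangle inequality up to a constant factor and still be far from all those that satisfy it exactly.

Our main result, Theorem 5.2 with Corollary 5.3, compares the sparse relaxation with the full one on the same instance. Consider min-uncut on a connected graph with $n$ nodes, weights at least one and total weight $W$, and let $z$ be the full bound. For fixed $\alpha>1$, $\theta>\frac{\alpha+1}{\alpha-1}$ and $\omega>1+\frac1\alpha$, a bound of $z/\alpha$ is reached by adding

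$$
\min\big\{\,n+O((1+z)^{\theta}\ln^2n),\quad O(n^{\theta}),\quad O(W^{\omega})\,\big\}
$$

edges. This has three consequences.

- On sparse unweighted graphs, every fixed accuracy is attained on a subquadratic support.
- For arbitrary weights, $O(n^{1+\eta})$ edges give a constant factor, for any fixed $\eta>0$.
- If $z\le n^{1-\mu}$ for a fixed $\mu>0$, then $n+o(n)$ edges give a constant factor. If $z=n^{o(1)}$, they give any fixed accuracy.

The theorem allows convex side constraints such as balance, provided they are relaxed by a fixed $\varepsilon>0$ in the definition of $z$. It also covers every fixed level of the exact subgraph hierarchy [1], with the same exponents. We are not aware of an earlier subquadratic bound of this kind.

The proof has two parts. A cutting plane algorithm first reduces all violations to $\delta$ with about $(1+z)/\delta^2$ cuts, up to logarithms. Its log-determinant potential comes from Christiano's work on online learning [11], see also [16]. Adapting the potential to a tree follows an idea of [18]. The remaining violations are then removed by retracting the graph onto a net at a random scale. Random retractions go back to [8, 13, 20], and exponential variables were used for such purposes in [7, 15, 21]. Those analyses lose constant factors. Ours has leading constant one, which is what permits every $\alpha>1$.

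A short adaptation of Christiano's argument also treats unconstrained maximization, where $O(n/\varepsilon^2)$ triangle inequalities give relative error $\varepsilon$ (Theorem 5.1). We prove a matching lower bound. For minimization our lower bound is only linear in $n$, so the best exponent for a given $\alpha$ remains open. Throughout we count cuts and edges, and we make no claim about running time.

The relaxations are defined in §2. The algorithm is analyzed in §3 and the repair step in §4. The two are combined in §5, and §6 contains the lower bounds.

We write $V=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\langle A,B\rangle=\operatorname{tr}B^TA$, and $\|\cdot\|_F$ for the Frobenius norm. Graphs are simple and paths do not repeat nodes. Expectation is denoted by $\mathbb E$.

## 2 SDP-Relaxations on a given support

Let $\mathcal E=\{X\succeq0:\operatorname{diag}(X)=\mathbf 1\}$. If $X\in\mathcal E$ is the Gram matrix of $v_1,\dots,v_n$ and $s\in\{-1,1\}$, put

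$$
d^s_{ij}(X)=\tfrac12(1-sx_{ij})=\tfrac14\|v_i-sv_j\|^2 .
$$

The odd-cycle inequalities [5] of a cycle $Q$ are

$$
\sum_{e\in Q}d^{s_e}_e(X)\ge1\qquad\text{for all signs with }\prod_{e\in Q}s_e=-1. \tag{1}
$$

For an edge set $S$, let $\mathcal R(S)$ be the set of $X\in\mathcal E$ satisfying (1) for all cycles in $S$.

Let $3\le t\le n$. A *$t$-node inequality* is an inequality $\langle A,X\rangle\le1$ that holds for all $X=xx^T$ with $x\in\{-1,1\}^n$, where $A$ is symmetric, has zero diagonal and vanishes outside a principal submatrix of order $t$. The identity lies in the relative interior of the cut polytope $\operatorname{conv}\{xx^T:x\in\{-1,1\}^t\}$. Hence the facets of this polytope, placed on all $t$-subsets of $V$, form a finite family $\mathcal F_t$ of $t$-node inequalities.

Let $\mathcal M_t$ be the set of $X\in\mathcal E$ satisfying $\mathcal F_t$. The family $\mathcal F_3$ consists of the triangle inequalities, and $\mathcal M_t\subseteq\mathcal M_3\subseteq\mathcal R(S)$ for every $S$.

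We need two elementary facts. First, if $X\in\mathcal E$ violates a $t$-node inequality by at most $\delta$, then the inequality holds for

$$
\hat X=(X+\delta I)/(1+\delta)\in\mathcal E, \tag{2}
$$

and $|\hat x_{ij}-x_{ij}|\le\delta$ for all $i,j$. Second, every $t$-node inequality has

$$
\sum_{i,j}|a_{ij}|\le t. \tag{3}
$$

To see this, cover the pairs of the $t$ nodes by $t$ matchings. For one matching $M$, choose $x$ uniformly at random subject to $a_{ij}x_ix_j=|a_{ij}|$ on $M$. Then $2\sum_{ij\in M}|a_{ij}|=\mathbb E\,x^TAx\le1$.

A *minimization instance* consists of a connected graph $G=(V,E)$ with $m$ edges, signs $\sigma_e\in\{-1,1\}$, weights $w_e\ge1$ of sum $W$, and a closed convex set $\mathcal K\subseteq\mathcal E$ of side constraints that meets $\mathcal M_t$. Arbitrary positive weights can be scaled to this form. The cost is

$$
\phi(X)=\sum_{e\in E}w_e\ell_e(X),\qquad \ell_e(X)=d^{\sigma_e}_e(X).
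$$

Min-uncut has $\sigma\equiv-1$ and $\mathcal K=\mathcal E$. Bisection has $\sigma\equiv1$ and $\mathcal K=\{X\in\mathcal E:\mathbf 1^TX\mathbf 1\le bn^2\}$.

Let $\mathcal K^\varepsilon$ be the set of $X'\in\mathcal E$ that differ from some $X\in\mathcal K$ by at most $\varepsilon$ in each entry. Without side constraints $\mathcal K^\varepsilon=\mathcal K$. For bisection, its members satisfy the balance constraint with $b+\varepsilon$ in place of $b$. The *full bound* is

$$
z=\min\{\phi(X):X\in\mathcal M_t\cap\mathcal K^\varepsilon\}. \tag{4}
$$

The sign $\sigma(P)$ of a path, cycle or walk in $G$ is the product of its edge signs. Its length $\ell(P)$ is the sum of its $\ell_e(X)$. For a path $P$ from $i$ to $j\ne i$, the *path inequality* is

$$
d^{\sigma(P)}_{ij}(X)\le\ell(P). \tag{5}
$$

It is trivial if $P$ is a single edge. Otherwise it is an odd-cycle inequality of $P+ij$, since $d^{-s}=1-d^s$. It therefore needs at most one new edge.

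Suppose that $X\in\mathcal R(E)$ violates no path inequality by more than $\delta$. Then

$$
d^{\sigma(P)}_{ij}(X)\le\ell(P)+\delta\qquad\text{for every walk $P$ from $i$ to $j$.} \tag{6}
$$

Indeed, the walk decomposes into a possibly trivial path, cycles, and edges traversed twice. If one of the cycles is negative, then $\ell(P)\ge1$ by (1). Otherwise the path has sign $\sigma(P)$.

## 3 A cutting plane algorithm with few cuts

As in [17, Definition 4.1], a finite family of inequalities is accessed through an oracle that returns a most violated member. The trial point is chosen by maximizing a potential.

**Algorithm 3.1**

*Input:* a compact convex $\mathcal P\subseteq\mathcal E$, a concave function $\Phi$ that is differentiable near $\mathcal E$, a finite family $\mathcal F$ of linear inequalities, and $\delta\in(0,1]$.

*Step 0 (Initialization).* Set $k=0$ and $J=\emptyset$.

*Step 1 (Trial point).* If no $X\in\mathcal P$ satisfies $J$, STOP and report infeasibility. Otherwise let $X^k$ maximize $\Phi$ among these $X$.

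*Step 2 (Separation).* If $X^k$ violates no member of $\mathcal F$ by more than $\delta$, STOP and return $X^k$.

*Step 3 (Update).* Delete from $J$ any inequalities that are slack at $X^k$, and add a most violated member of $\mathcal F$. Increase $k$ and go to Step 1.

**Remarks 3.2** (i) Deleting slack inequalities leaves $X^k$ a maximizer. Its optimality condition gives

$$
\Phi(X^k)-\Phi(X^{k+1})\ge D_\Phi(X^{k+1},X^k), \tag{7}
$$

where $D_\Phi(X^+,X)=\Phi(X)+\langle\nabla\Phi(X),X^+-X\rangle-\Phi(X^+)\ge0$. No strictly feasible point is required.

(ii) We assume that the convex problem in Step 1 is solved exactly.

**Lemma 3.3** *Let $X_0\succ0$, $\Psi(X)=\ln\det(X+X_0)$, $X,X^+\in\mathcal E$ and $Y=X+X_0$. If $A$ is symmetric, $|\langle A,X^+-X\rangle|\ge\delta$, $\|Y^{1/2}AY^{1/2}\|_F\le\kappa$ and $\kappa\ge\delta$, then $D_\Psi(X^+,X)\ge\delta^2/(4\kappa^2)$.*

**Proof.** Let $\lambda_i>-1$ be the eigenvalues of $Y^{-1/2}(X^+-X)Y^{-1/2}$. By Cauchy–Schwarz, $\|\lambda\|\ge\delta/\kappa$. Hence

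$$
D_\Psi(X^+,X)=\sum_i\big(\lambda_i-\ln(1+\lambda_i)\big)\ge\sum_i\frac{\lambda_i^2}{2(1+|\lambda_i|)}\ge\frac{\|\lambda\|^2}{2(1+\|\lambda\|)}\ge\frac{\delta^2}{4\kappa^2}.\qquad\blacksquare
$$

**Lemma 3.4** *If $\mathcal F$ consists of $t$-node inequalities and $\Phi(X)=\ln\det(X+I)$, then Algorithm 3.1 adds $O(n\delta^{-2}\ln^2t)$ inequalities.*

**Proof.** Charikar and Wirth [10] show that there is an absolute constant $c_0\ge1$ such that every symmetric $A$ of order $t$ with zero diagonal satisfies

$$
\max_{X\in\mathcal E}\langle A,X\rangle\le c_0\ln t\,\max_{x\in\{-1,1\}^t}x^TAx .
$$

Let $\langle A,\cdot\rangle\le1$ be violated at $X$. Put $Y=X+I$ and $B=Y^{1/2}AY^{1/2}$, and let $\Pi$ project onto the positive eigenspaces of $B$. The matrix $Y^{1/2}\Pi Y^{1/2}$ is positive semidefinite with diagonal at most 2. Since $A$ has zero diagonal, it follows that $\operatorname{tr}B\Pi\le2c_0\ln t$.

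Moreover $\operatorname{tr}B=\langle A,X\rangle>0$. Thus $\|B\|_F\le2\operatorname{tr}B\Pi-\operatorname{tr}B\le4c_0\ln t$. The claim follows from (7), Lemma 3.3 and $0\le\Phi\le n\ln2$ on $\mathcal E$. ■

For minimization instances we use a potential whose range is governed by the cost. Fix a level $\zeta>0$ and put

$$
\nu=\max\{2,\min\{m,\zeta\}\}.
$$

Every $X\in\mathcal E$ with $\phi(X)\le\zeta$ has $\sum_e\ell_e(X)\le\nu$.

Take a spanning tree of $G$. Remove a node, called the root, so that all remaining components have at most half the nodes, and proceed recursively in each component. There are at most $h=\lfloor\log_2n\rfloor+1$ levels. For a node $a$ other than the root, let $\bar a$ be the node whose removal created the component from which $a$ was chosen. Let $P_a$ be the tree path from $a$ to $\bar a$. The paths $P_a$ of one level are edge disjoint.

Let $J_0$ consist of the $n-1$ path inequalities of the $P_a$, and set

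$$
\mathcal P=\{X\in\mathcal K\cap\mathcal R(E):\phi(X)\le\zeta,\ X\text{ satisfies }J_0\}. \tag{8}
$$

**Lemma 3.5** *Let $\mathcal P$ be given by (8), and let $\mathcal F$ consist of $\mathcal F_t$ and all path inequalities. For a suitable $\Phi$, Algorithm 3.1 adds $O(t^2\nu\delta^{-2}\ln^2n)$ inequalities.*

**Proof.** Let $X\in\mathcal P$ have Gram vectors $v_i$. Put $g_a=v_a$ for the root and $g_a=v_a-\sigma(P_a)v_{\bar a}$ for the other nodes. By $J_0$ and edge disjointness,

$$
\sum_a\|g_a\|^2\le1+4(h-1)\nu\le4h\nu .
$$

We have $v_i=\sum_ab_{ia}g_a$ for an invertible matrix $B$ that does not depend on $X$. Each row of $B$ has at most $h$ nonzero entries, all $\pm1$. Set $X_0=BB^T/h$ and $\Psi(X)=\ln\det(X+X_0)$. Then $\operatorname{diag}(X_0)\le\mathbf 1$, and on $\mathcal P$

$$
0\le\Psi(X)-\ln\det X_0\le\operatorname{tr}X_0^{-1}X=h\sum_a\|g_a\|^2\le4h^2\nu .
$$

Next put $u_e=\ell_e(X)+1/m$ and $\Theta(X)=-\sum_eu_e\ln u_e$. Since $1/m\le u_e\le2$ and $\sum_eu_e\le\nu+1$, the function $\Theta$ varies by at most $(\nu+1)\ln(2m)$ on $\mathcal P$. We take $\Phi=\Psi+\Theta$, which varies by $O(\nu\ln^2n)$.

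Let $X,X^+$ be consecutive iterates and $Y=X+X_0$. For every symmetric $A$,

$$
\|Y^{1/2}AY^{1/2}\|_F\le\sum_{i,j}|a_{ij}|\sqrt{y_{ii}y_{jj}}\le2\sum_{i,j}|a_{ij}| .
$$

If the added inequality belongs to $\mathcal F_t$, then (3) and Lemma 3.3 give $D_\Psi\ge\delta^2/(16t^2)$.

If it is a path inequality (5), then $|x^+_{ij}-x_{ij}|\ge\delta$, or $\ell(P)$ increases by at least $\delta/2$. In the first case Lemma 3.3 gives $D_\Psi\ge\delta^2/16$. In the second, put $U=\sum_{e\in P}u_e$ and define $U^+$ likewise. Then $U\le2$, because the violation implies $\ell(P)<1$. The log-sum inequality yields

$$
D_\Theta=\sum_e\Big(u_e^+\ln\frac{u_e^+}{u_e}-u_e^++u_e\Big)\ge U^+\ln\frac{U^+}U-U^++U\ge\int_0^{\delta/2}\ln\Big(1+\frac y2\Big)\,dy\ge\frac{\delta^2}{24}.
$$

By (7), each iteration decreases $\Phi$ by at least $\delta^2/(16t^2)$. ■

## 4 Repairing almost feasible solutions

The repair (2) may add $\delta/2$ to the length of every edge, however short. To avoid this we first merge nearby nodes at random, so that a short edge rarely has to pay.

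The *double cover* $\tilde G$ has node set $\tilde V=\{\pm i:i\in V\}$. Over each edge $e=ij$ it has the two edges $\{i,\sigma_ej\}$ and $\{-i,-\sigma_ej\}$, both of length $\ell_e$. Let $\rho$ be its shortest path distance.

**Lemma 4.1** *Let $G$ have edge lengths $\ell_e\ge0$ of sum at most $\nu$, where $\nu\ge2$, and let every negative cycle have length at least one. Let $\gamma>0$, $\varepsilon\in(0,1]$ and $\beta_0\ge1$. Put*

$$
L=(1+1/\gamma)\ln(9\nu\beta_0),\qquad\beta_1=\beta_0(9\nu\beta_0)^{1/\gamma},
$$

*and assume $\beta_0\ge12L/\varepsilon$. Then there is a random map $\pi:\tilde V\to\tilde V$ with $\pi(-x)=-\pi(x)$ such that, for every edge $xy$ of $\tilde G$ over $e$,*

$$
\mathbb E\,\rho(\pi x,\pi y)\le(1+\varepsilon)(1+\gamma)\ell_e,\qquad\Pr[\pi x\ne\pi y]\le\beta_1\ell_e,\qquad\mathbb E\,\rho(x,\pi x)\le\varepsilon/6 .
$$

**Proof.** Regard the edges of $G$ and $\tilde G$ as intervals, an edge of length zero being a single point. This gives metric graphs $\Gamma$ and $\tilde\Gamma$. The assumption on negative cycles implies $\rho(x,-x)\ge1$ for all $x\in\tilde\Gamma$.

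*Centers.* Let $\mathcal C\subset\Gamma$ be a maximal set of points at mutual distance at least $1/\beta_1$, and let $N=|\mathcal C|$. Every point is within $1/\beta_1$ of $\mathcal C$. The open balls of radius $1/(2\beta_1)$ around the centers are disjoint. If $N\ge2$, each of them contains length at least $1/(2\beta_1)$ by connectivity. Hence $N\le2\nu\beta_1$ and

$$
\ln N+\tfrac32\le\ln(9\nu\beta_1)=L,\qquad\ln(\beta_1/\beta_0)=L/(1+\gamma). \tag{9}
$$

Choose $\ln\beta$ uniformly in $[\ln\beta_0,\ln\beta_1]$. Independently, choose independent standard exponential variables $\xi_a$ for $a\in\mathcal C$. Let $g_a(x)$ be the distance in $\Gamma$ from $x$ to $a$. Assign to $x$ the center $c(x)$ that minimizes $T_a=\xi_a\exp(\beta g_a(x))$.

For fixed $\beta$, center $a$ is chosen with probability

$$
p_a=\frac{\exp(-\beta g_a)}Z,\qquad Z=\sum_a\exp(-\beta g_a),\qquad\exp(-1)\le Z\le N .
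$$

From $\beta g_a=-\ln p_a-\ln Z$ we obtain

$$
\sum_ap_ag_a\le(\ln N+1)/\beta\le\varepsilon/12. \tag{10}
$$

*Moving along an edge.* Parametrize $e$ by $s\in[0,\ell_e]$. Each $g_a$ is piecewise linear with slopes $\pm1$. Consider a step from $s$ to $s+\tau$ on which all $g_a$ are linear, and let $\mathcal C_\pm$ be the set of centers with slope $\pm1$.

The chosen center can change only from some $a\in\mathcal C_+$ to some $b\in\mathcal C_-$, and only if $T_b\le\exp(2\beta\tau)T_a$ at $s$. Given that $a$ is chosen at $s$, the variables $T_a$ and $T_b-T_a$ are independent exponentials with rates $Z$ and $Zp_b$. This change therefore has probability at most

$$
p_ap_b\,(\exp(2\beta\tau)-1). \tag{11}
$$

Partition $e$ into such steps, each of length at most $1/3$. Let $S_0$ be the number of steps in which the center changes. Let $S_1$ be the sum of $g_a(s)+\tau+g_b(s+\tau)$ over these steps, where $a$ is the old and $b$ the new center. Put

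$$
q_\pm=\sum_{a\in\mathcal C_\pm}p_a,\qquad M_\pm=\sum_{a\in\mathcal C_\pm}p_ag_a .
$$

As the mesh tends to zero, (11) gives, uniformly in $\beta$,

$$
\begin{aligned}
\mathbb E[S_0\mid\beta]&\le\int_0^{\ell_e}2\beta q_+q_-\,ds+o(1)\le\tfrac12\beta_1\ell_e+o(1),\\
\mathbb E[S_1\mid\beta]&\le\int_0^{\ell_e}f\,ds+o(1),\qquad f=2\beta(q_-M_++q_+M_-).
\end{aligned} \tag{12}
$$

*Averaging over the scale.* Fix $s$, and let a dot denote the derivative with respect to $\ln\beta$. Put $K=\beta(M_++M_-)=-\dot Z/Z\ge0$. Then $\dot p_a=p_a(K-\beta g_a)$, so $\beta M_\pm=q_\pm K-\dot q_\pm$. Substitution gives the identity

$$
f=4q_+q_-K-2(\dot q_+q_-+q_+\dot q_-).
$$

The last term is a total derivative, and $0\le q_+q_-\le1/4$. Therefore

$$
\int_{\beta_0}^{\beta_1}f\,\frac{d\beta}\beta\le\ln\frac{Z(\beta_0)}{Z(\beta_1)}+\frac12\le\ln N+\frac32 .
$$

Together with (9) and (12) this proves

$$
\mathbb E\,S_1\le(1+\gamma)\ell_e+o(1). \tag{13}
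$$

*Lifting.* Let $\Omega$ be the event that $\xi_a/\xi_b<\exp(\beta_0/3-1)$ for all $a,b$. For $a\ne b$ we have $\Pr[\xi_a/\xi_b\ge y]=1/(1+y)$. So $\Omega$ fails with probability at most

$$
N^2\exp(1-\beta_0/3)\le\exp(-2L/\varepsilon)\le\varepsilon/3 .
$$

We condition on $\Omega$. This multiplies expectations of nonnegative variables by at most $1+\varepsilon\le2$.

On $\Omega$, comparison with a nearest center shows that every point is at distance less than $1/3$ from its chosen center. For $x\in\tilde\Gamma$, exactly one lift $\tilde c(x)$ of the center chosen for its projection is that close to $x$. Clearly $\tilde c(-x)=-\tilde c(x)$.

If the center is the same at both ends of a step, then so is its lift, because the two lifts in question are at distance less than one. Hence, for an edge $xy$ over $e$, we have $\rho(\tilde c(x),\tilde c(y))\le S_1$, and $\tilde c(x)\ne\tilde c(y)$ implies $S_0\ge1$. Letting the mesh tend to zero, (10), (12) and (13) give the three claims with $\tilde c$ in place of $\pi$.

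*Returning to nodes.* Independently, cut each edge of $G$ of positive length at a uniformly random point, and lift these cuts to $\tilde\Gamma$. Let $\psi$ send each point to the node at the end of its piece. Where several nodes coincide, use one fixed representative, chosen so that $\psi(-x)=-\psi(x)$.

A segment of length $r$ in an edge over $e$ contains the cut with probability $r/\ell_e$, and $\psi$ then jumps by at most $\ell_e$. Thus $\mathbb E\,\rho(\psi x,\psi y)\le\rho(x,y)$ for all points $x,y$. Also $\rho(x,\psi x)=0$ for nodes $x$. The map $\pi=\psi\circ\tilde c$ has all the required properties. ■

**Theorem 4.2** *Let $\alpha>1$, $\varepsilon\in(0,1]$ and $p>1/(\alpha-1)$. There is a constant $c\in(0,1]$, depending only on these three numbers, with the following property. Let $X\in\mathcal R(E)$ satisfy $\sum_e\ell_e(X)\le\nu$, where $\nu\ge2$. Suppose that $X$ violates no member of $\mathcal F_t$ and no path inequality by more than $\delta=c\nu^{-p}$. Then there is an $X'\in\mathcal M_t$ with*

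$$
\ell_e(X')\le\alpha\,\ell_e(X)\quad(e\in E),\qquad|x'_{ij}-x_{ij}|\le\varepsilon\quad(i,j\in V).
$$

**Proof.** Choose $\gamma$ with $1/p<\gamma<\alpha-1$, and decrease $\varepsilon$ until $(1+\gamma)(1+3\varepsilon)\le\alpha$. Lemma 4.1 applies to the lengths $\ell_e=\ell_e(X)$, with $\beta_0$ a sufficiently large constant multiple of $\ln\nu$. Then $\beta_1=O(\nu^p)$, so a suitable $c$ ensures $\delta\le\varepsilon/\beta_1$. Note that $\beta_1\ge12L>27$.

The matrix $\hat X$ of (2) lies in $\mathcal M_t$. Let $\hat v_i$ be its Gram vectors. Put $\hat v_{-i}=-\hat v_i$ and $\hat d(x,y)=\frac14\|\hat v_x-\hat v_y\|^2$. By the triangle inequalities, $\hat d$ is a semimetric on $\tilde V$. By (6), $\hat d\le\rho+2\delta$. Define

$$
x'_{ij}=\mathbb E\,\langle\hat v_{\pi i},\hat v_{\pi j}\rangle .
$$

For each outcome of $\pi$, any $t$ of the vectors $\hat v_{\pi i}$ arise from at most $t$ of the $\hat v_i$ by repetition and sign changes. Their Gram matrix therefore lies in the cut polytope. By convexity, $X'\in\mathcal M_t$.

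For an edge $xy$ over $e$, the relation $\pi(-x)=-\pi(x)$ gives

$$
\begin{aligned}
\ell_e(X')=\mathbb E\,\hat d(\pi x,\pi y)&\le\mathbb E\,\rho(\pi x,\pi y)+2\delta\Pr[\pi x\ne\pi y]\\
&\le\big((1+\varepsilon)(1+\gamma)+2\varepsilon\big)\ell_e\le\alpha\ell_e .
\end{aligned}
$$

Finally,

$$
|x'_{ij}-x_{ij}|\le\delta+2\,\mathbb E\big[\hat d(i,\pi i)+\hat d(j,\pi j)\big]\le\tfrac23\varepsilon+9\delta\le\varepsilon.\qquad\blacksquare
$$

## 5 Choosing the support

We begin with maximization, where the simple repair (2) is enough. For a symmetric $C\ne0$ with zero diagonal and a family $J$ of $t$-node inequalities, put

$$
u(J)=\max\{\langle C,X\rangle:X\in\mathcal E\text{ satisfies }J\}.
$$

This value is positive, because $I+\tau C$ is feasible for small $\tau>0$.

**Theorem 5.1** *Let $\mathcal F$ be any finite family of $t$-node inequalities and let $\varepsilon\in(0,1]$. Some $J\subseteq\mathcal F$ with $|J|=O(n\varepsilon^{-2}\ln^2t)$ satisfies $u(J)\le(1+\varepsilon)u(\mathcal F)$.*

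**Proof.** Apply Lemma 3.4 with $\delta=\varepsilon/2$ and $\mathcal P=\{X\in\mathcal E:\langle C,X\rangle\ge(1+\varepsilon)u(\mathcal F)\}$. If the algorithm returned a matrix $X$, then $\hat X$ would satisfy $\mathcal F$ and have value greater than $u(\mathcal F)$. So it reports infeasibility, and its final $J$ is as claimed. ■

For a minimization instance and a set $J$ of path inequalities and members of $\mathcal F_t$, put

$$
z(J)=\min\{\phi(X):X\in\mathcal K\cap\mathcal R(E)\text{ satisfies }J\}.
$$

The following theorem is the central result of the paper.

**Theorem 5.2** *Fix $t\ge3$, $\alpha>1$, $\varepsilon\in(0,1]$, $\theta>\frac{\alpha+1}{\alpha-1}$ and $\omega>1+\frac1\alpha$. There is a constant $c$ such that every minimization instance, with full bound $z$ as in (4), has a set $J$ with $z(J)\ge z/\alpha$ and*

$$
|J|\le\min\big\{\,n+c(1+z)^\theta\ln^2n,\quad cn^\theta,\quad cW^\omega\,\big\}. \tag{14}
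$$

**Proof.** We may assume $z>0$. It suffices to construct one set for each of the three bounds.

*First bound.* Choose $\alpha'\in(1,\alpha)$ so close to $\alpha$ that $p=(\theta-1)/2$ exceeds $1/(\alpha'-1)$. Run the algorithm of Lemma 3.5 with $\zeta=z/\alpha$ and with the $\delta$ that Theorem 4.2 provides for $\alpha'$, $\varepsilon$ and $p$.

If it returned a matrix, Theorem 4.2 would produce $X'\in\mathcal M_t\cap\mathcal K^\varepsilon$ with $\phi(X')\le\alpha'\zeta<z$, contrary to (4). So it reports infeasibility. Its final inequalities together with $J_0$ form a set $J$ with $z(J)>\zeta$ and

$$
|J|\le n-1+O(\nu^{1+2p}\ln^2n)=n-1+O\big(\min\{m,1+z\}^\theta\ln^2n\big). \tag{15}
$$

*Second bound.* The theorem of Batson, Spielman and Srivastava [6] states that a sum $M$ of rank one positive semidefinite matrices of order $n$ has, for each $\tau\in(0,1)$, a nonnegative reweighting $M'$ with $O(n/\tau^2)$ nonzero terms and $M\preceq M'\preceq(1+\tau)M$.

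Each $\ell_e$ is the inner product with such a rank one matrix. Apply the theorem to $\phi$, and add $\tau$ times the terms of $\phi$ that belong to a spanning tree. This gives a cost $\phi'$ on a connected subgraph with $O(n/\tau^2)$ edges, such that $\phi\le\phi'\le(1+2\tau)\phi$ on $\mathcal E$.

After scaling its weights, apply (15) to $\phi'$ with the factor $\alpha/(1+2\tau)$ and an exponent slightly below $\theta$. Both are admissible if $\tau$ is a small enough constant. Cycles and paths of the subgraph are also cycles and paths of $G$. The resulting set therefore has $z(J)\ge z/\alpha$ and $|J|=O(n^\theta)$.

*Third bound.* Note that $n\le W+1$. If $z\le W^{1-1/\alpha}$, use (15) with $\theta$ so close to $\frac{\alpha+1}{\alpha-1}$ that $\theta(1-1/\alpha)<\omega$.

Otherwise run the algorithm of Lemma 3.5 with $\zeta=z/\alpha$ and $\delta=\min\{\varepsilon,1-1/\alpha\}\,z/W$. Since $z\le W$, a returned matrix $X$ would give $\hat X\in\mathcal M_t\cap\mathcal K^\varepsilon$ with $\phi(\hat X)\le\zeta+\delta W/2<z$. So infeasibility is reported again. As $\nu\le2z$, the number of inequalities is

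$$
n+O(W^2z^{-1}\ln^2n)=O(W^{1+1/\alpha}\ln^2n)=O(W^\omega).\qquad\blacksquare
$$

**Corollary 5.3** *For $t=3$ there is a set $H$ of new edges, whose size is bounded as in (14), such that*

$$
\min\{\phi(X):X\in\mathcal K\cap\mathcal R(E\cup H)\}\ge z/\alpha .
$$

**Proof.** Each inequality of $J_0$ needs at most one new edge to become an odd-cycle inequality. Every other member of $J$ needs at most three. ■

**Remark 5.4** If $z\le n^{1-\mu}$ for a fixed $\mu\in(0,1)$ and $\alpha>2/\mu-1$, we may take $\theta<1/(1-\mu)$. Then $|H|\le n+o(n)$. This is the order of support that one call of the heuristic in [17, §5] adds, although our result gives no guarantee for that heuristic's choice of edges.

## 6 Lower bounds

Theorem 5.1 cannot be improved for triangle inequalities, even if all odd-cycle inequalities of the enlarged support are used. The vectors $y_i$ in the following proof are of the kind used in [9].

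**Theorem 6.1** *There is a constant $c>0$ with the following property. For every $\varepsilon\in(0,1/300]$ and all sufficiently large $n$ divisible by 3, some graph $G=(V,E)$ with adjacency matrix $-C$ satisfies*

$$
\max_{X\in\mathcal R(E\cup H)}\langle C,X\rangle>(1+\varepsilon)\max_{X\in\mathcal M_3}\langle C,X\rangle\qquad\text{whenever }|H|\le cn/\varepsilon^2 .
$$

**Proof.** Split $V$ into classes $V_1,V_2,V_3$ of size $q=n/3$. Join each pair from different classes independently with probability $D/q$, where $D\ge1$ depends only on $\varepsilon$.

Let $M$ be the adjacency matrix minus its expectation. By Bernstein's inequality and a union bound, with high probability $x^TMy=O(q\sqrt D)$ for all $x,y\in\{-1,1\}^n$. Grothendieck's inequality, $|\langle M,X\rangle|\le2\max_{x,y}x^TMy$, extends this estimate to all $X\in\mathcal E$. The expected number of triangles is $D^3$, and we delete one edge from each.

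For large $q$ we obtain a triangle-free graph $G$ with

$$
\big|\langle C,X\rangle/(6qD)+\bar x\big|\le c_1/\sqrt D\qquad\text{for all }X\in\mathcal E. \tag{16}
$$

Here $c_1\ge1$ is an absolute constant, and $\bar x$ is the mean of $x_{ij}$ over pairs from different classes. Choose $D=(12c_1/\varepsilon)^2$. Averaging the inequalities $x_{ij}+x_{jk}+x_{ik}\ge-1$ shows that $-\bar x\le1/3$ on $\mathcal M_3$.

Put $\Delta=\lfloor(300\varepsilon)^{-2}\rfloor$ and $\tau=1/(150\sqrt\Delta)\ge2\varepsilon$, and let $|H|\le\Delta q/12$. Call a node *heavy* if its degree in $H$ exceeds $\Delta$, and *light* otherwise. There are at most $q/6$ heavy nodes.

Let $r_1,r_2,r_3$ be unit vectors with sum zero. Let $f_1,\dots,f_n$ be orthonormal and orthogonal to them. For $i\in V_k$ define

$$
v_i=\begin{cases}\sqrt{2/3}\,(1+\tau)\,r_k+y_i,&i\text{ light},\\ \sqrt{2/3}\,(1-2\tau)\,r_k,&i\text{ heavy},\end{cases}
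\qquad y_i=\frac1{10}\Big(f_i+\frac1{\sqrt\Delta}\sum_{ij\in H,\ j\text{ light}}f_j\Big).
$$

Then $0\le\langle y_i,y_j\rangle\le1/50$ for all light $i,j$, and $\langle y_i,y_j\rangle\ge3\tau$ if also $ij\in H$. Since $\|v_i\|<1$, the entries $x_{ij}=\langle v_i,v_j\rangle$ for $i\ne j$ and $x_{ii}=1$ define a matrix $X\in\mathcal E$.

The off-diagonal entries are within $1/21$ of $2/3$ inside a class, and within $1/21$ of $-1/3$ between classes. So each term of (1) is at least $6/7$ of its nominal value:

| | $s_e=1$ | $s_e=-1$ |
|---|---|---|
| inside a class | $1/6$ | $5/6$ |
| between classes | $2/3$ | $1/3$ |

A cycle with a negative edge inside a class has nominal sum at least $7/6$. So does a cycle whose only negative edge joins two classes, since it must use a second edge between classes. So does a cycle with at least three negative edges and at least four edges in total.

It remains to check $x_{ij}+x_{jk}+x_{ik}\ge-1$ for triangles of $E\cup H$ that meet all three classes. If all three nodes are light, then one edge lies in $H$, and the sum is at least $-(1+\tau)^2+3\tau\ge-1$. If some node is heavy, the sum is at least

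$$
-\tfrac13\big[(1+\tau)^2+2(1+\tau)(1-2\tau)\big]=-1+\tau^2 .
$$

Thus $X\in\mathcal R(E\cup H)$.

The mean coefficient of $r_k$ in $V_k$ is at least $\sqrt{2/3}\,(1+\tau/2)$, and $\|\sum_iy_i\|^2=O(q\Delta)$. Hence $-\bar x\ge\frac13(1+2\varepsilon)-O(\Delta/q)$. By (16), the two maxima divided by $2qD$ are at least $1+\frac74\varepsilon-o(1)$ and at most $1+\frac14\varepsilon$, respectively. This proves the claim. ■

For minimization without side constraints, the odd-cycle inequalities on the original support already have integrality gap $O(\ln n)$ [14]. Enlarging the support can gain this entire factor.

**Theorem 6.2** *Let $t=3$ and $\mathcal K=\mathcal E$.*

*(i) There are minimization instances with arbitrarily large $n$ for which $z\ge\Omega(\ln n)\cdot\min_{\mathcal R(E)}\phi$ and $z>0$.*

*(ii) For every fixed $\alpha>1$ there are instances with arbitrarily large $n$ and $W=O(n)$ on which every set $H$ as in Corollary 5.3 has $\Omega(n)$ edges.*

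**Proof.** (i) Let $k$ be large. There is a set $S$ of $8k$ nonzero vectors in $\mathbb F_2^k$ such that each nonzero linear form equals 1 on at least a quarter of $S$. A random choice works by Hoeffding's inequality. Since $\sum_{j\le k/8}\binom{8k}j<2^k$, some $g\in\mathbb F_2^k$ is not a sum of at most $k/8$ elements of $S$.

The nodes are the pairs $(x,j)$ with $x\in\mathbb F_2^k$ and $0\le j<k$, so $n=k2^k$. There are two kinds of edges.

- *Layer edges* join $(x,j)$ to $(x+s,j)$ for $s\in S$. They are positive and have weight 1.
- *Ring edges* have weight $k^2$. Positive ones join $(x,j)$ to $(x,j+1)$, and negative ones join $(x,k-1)$ to $(x+g,0)$.

If $\lambda_1$ and $\lambda_2$ denote the mean lengths of layer and ring edges, then $\phi=nk(4\lambda_1+k\lambda_2)$.

Let $X\in\mathcal M_3$, and let $\bar d$ be the mean of $d^{+}$ over the pairs $(x,j),(x+g,j)$. Each such pair is joined by a negative path of $k$ ring edges, so (5) gives $1-\bar d\le k\lambda_2$. In one layer, expand the Gram vectors in characters, with coefficients $F(\chi)$. The mean of $d^+$ over pairs with difference $y$ is $\sum_{\chi(y)=1}\|F(\chi)\|^2$, where $\chi$ runs over the linear forms. The choice of $S$ therefore gives $\bar d\le4\lambda_1$. Hence $z\ge nk$.

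Now take unit vectors $u_x$ with $u_{x+g}=u_x$ and all other inner products equal to $1-16/k$. Put

$$
v_{(x,j)}=u_x\otimes\big(\cos(\pi j/k),\sin(\pi j/k)\big).
$$

Layer edges have length $8/k$ and ring edges have length $\sin^2(\pi/2k)$. The cost is at most $35n$.

We check (1) according to the number of edges on which the signs differ from $\sigma$.

- If there is none, the cycle is negative. Its layer steps then sum to $g$, so there are more than $k/8$ of them.
- If there are at least two, each contributes at least $1/2$.
- If there is exactly one, say $e$, the cycle is positive. Its layer steps sum to zero and it returns to its first layer, so it contains a second edge of the same kind as $e$. These two edges contribute $(1-\ell_e)+\ell_e=1$.

Thus $\min_{\mathcal R(E)}\phi\le35n$, which proves (i).

(ii) Fix a large $k\ge72\alpha$, and let the instance above have $n_0$ nodes and total weight $W_0$. Connect $R$ copies by $R-1$ edges of weight 1. Then $z\ge Rkn_0$.

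Given $H$, form a block diagonal $X$. Use the solution of cost at most $35n_0$ on the copies that $H$ does not touch, and the identity on the others. A cycle of $E\cup H$ either lies in one untouched copy or has two edges with $x_e=0$. Hence $X\in\mathcal R(E\cup H)$, and

$$
\phi(X)\le36Rn_0+|H|\,W_0 .
$$

To reach $z/\alpha\ge72Rn_0$ we need $|H|\ge36Rn_0/W_0=\Omega(n)$. ■

The exponents in (14) tend to one as $\alpha$ grows, and Theorem 6.2 shows that they cannot go below one. We do not know whether $n^{1+o(1)}$ edges suffice for every fixed $\alpha>1$.
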